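# Learning Kernel-Based Softmax Policies in Arbitrary Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of agnostic reinforcement learning with softmax-linear policies, up to logarithmic factors in the exponent. For horizon $H$, $A$ actions and parameter norm $1\le L\le\sqrt H$, our algorithm uses $\exp(L\sqrt H\,\mathrm{polylog}(HA/\epsilon))$ episodes and time. In *any* environment, and with features of any dimension, it returns a policy whose value is at most $\epsilon$ below that of the best policy in the class. To our knowledge, earlier guarantees of this generality were exponential in $H$. The algorithm is improper: it solves a convex problem in the kernel space that Shalev-Shwartz, Shamir and Sridharan used to learn halfspaces. We also show that every learner needs $\exp(\Omega(L\sqrt H))$ episodes. Under the randomized Exponential Time Hypothesis, a proper learner needs time $\exp(H^{1-o(1)})$ already for $L=1$.

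## 1 Introduction

The basic parametric policy in reinforcement learning is a softmax of linear scores. It is usually trained by policy gradient. Its value is not concave in the parameter, and the global guarantees for policy gradient assume that the features fit the environment and that exploration is easy [1]. Without such assumptions, the general method is importance sampling from uniformly random actions [14]. This costs $A^H$ episodes and still leaves a non-concave problem to solve. Jia et al. [9] asked which policy classes can be learned more cheaply with no assumption on the environment. They studied the sample complexity of deterministic classes and left stochastic classes open. We answer the question for the softmax class, for both episodes and running time.

An episode has $H$ steps, and there are $A\ge2$ actions. At step $h$ the learner sees an observation $o_h$ and picks an action $a_h$. The observation includes features $\phi_h(1),\dots,\phi_h(A)$ in the unit ball $\mathcal X$ of a Hilbert space, which we access only through inner products. The episode ends with a total reward $r\in[0,1]$. The laws of $o_h$ and $r$ may depend arbitrarily on the earlier observations and actions, so MDPs and POMDPs are special cases.

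A policy $\pi$ is any randomized, history-dependent rule for choosing actions. Its value is $V(\pi)=\mathbb E_\pi[r]$. The softmax class is
$$\Pi_L=\{\pi_w:w\in\mathcal X\},\qquad \pi_w(a\mid o_h)\propto\exp\big(L\langle w,\phi_h(a)\rangle\big).$$
An algorithm $(\epsilon,\delta)$-learns $\Pi_L$ if, in every environment, with probability at least $1-\delta$ it returns $\hat\pi$ with
$$V(\hat\pi)\ge\sup_{w\in\mathcal X}V(\pi_w)-\epsilon .$$
It is *proper* if it outputs a vector $w\in\mathcal X$ and $\hat\pi=\pi_w$. We assume throughout that $1\le L\le\sqrt H$. At the upper end of this range our lower bound is already exponential in $H$.

The number of episodes can be bounded with standard tools. A policy that runs online gradient descent on its own actions covers all of $\Pi_L$, with importance weights at most $e^{2L\sqrt H}$. Appendix A derives the following from this observation.

**Theorem 1.** *Maximizing an importance-weighted estimate of $V(\pi_w)$ over $w\in\mathcal X$ $(\epsilon,\delta)$-learns $\Pi_L$ from*
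$$O\Big(e^{4L\sqrt H}\,\big(L^2H^2A+\log(1/\delta)\big)/\epsilon^2\Big)$$
*episodes.*

This does not give a fast algorithm. The learner in Theorem 1 is proper, and we will see that proper learning takes time $\exp(H^{1-o(1)})$ under a standard assumption. Our main contribution is an improper learner whose *running time* also has exponent $\tilde O(L\sqrt H)$. It needs no simulator and no resets, and it collects all of its episodes with one fixed policy.

Section 2 presents the algorithm and its analysis. Section 3 proves the two lower bounds. Section 4 covers earlier work and the sources of our tools, and Section 5 lists the remaining questions.

## 2 Main Results

We borrow the central idea of Shalev-Shwartz, Shamir and Sridharan [21]. They replace a non-convex class by a ball in the reproducing kernel Hilbert space $\mathbb V$ of
$$K(w,w')=\frac1{1-\frac12\langle w,w'\rangle},$$
and use Chebyshev approximation to show that the ball nearly contains the class. The price is the norm of the approximating polynomials, whatever the dimension. We apply this idea to importance weights, regarded as functions of $w$.

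Write a polynomial as $p(w)=\sum_j\langle p_j,w^{\otimes j}\rangle$ with symmetric tensors $p_j$. Its norm in $\mathbb V$, and a convenient upper bound on that norm, are
$$\|p\|=\Big(\sum_j2^j\|p_j\|_F^2\Big)^{1/2}\ \le\ |p|_*:=\sum_j2^{j/2}\|p_j\|_F .$$
Symmetrization does not increase the Frobenius norm, so $|pq|_*\le|p|_*|q|_*$. For $w\in\mathcal X$, the element $\psi(w)=K(w,\cdot)$ satisfies $\langle\psi(w),p\rangle=p(w)$ and $\|\psi(w)\|^2\le2$.

We count operations on real numbers. Feature inner products, elementary functions, sampling from standard distributions and eigendecomposition are treated as polynomial-time primitives.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1)$ and $1\le L\le\sqrt H$. The class $\Pi_L$ can be $(\epsilon,\delta)$-learned with*
$$\exp\Big(O\big(L\sqrt H\,\log^5(HA/\epsilon)\big)\Big)\cdot\mathrm{poly}\big(\log(2/\delta)\big)$$
*episodes and time. The returned policy can be executed within the same time bound.*

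There are two obstacles that do not arise for halfspaces. A vector in $\mathbb V$ is not a policy, so we must turn it into one. Also, an importance weight is a product of $H$ factors, so approximating the factors separately gives degree at least $H$. We deal with these in order.

**The enlarged class.** Fix a randomized exploration policy $Q$. Its *move* $\omega_h$ consists of everything it generates at step $h$, including its internal randomness and the action. The *transcript* is $\sigma_h=(o_1,\omega_1,\dots,o_h,\omega_h)$. Suppose that each transcript $\sigma$ is assigned a polynomial $F_\sigma$ with $\|F_\sigma\|\le B$, where $B\ge1$. We construct $Q$ and $F$ later.

Each $v\in\mathbb V$ defines a policy $Q_v$, which acts as follows at step $h$.

1. Draw $N$ independent candidate moves $\omega_h^1,\dots,\omega_h^N$ from $Q(\cdot\mid\sigma_{h-1},o_h)$.
2. Give candidate $i$ the score $c_h^i=\langle v,F_{\sigma_h^i}\rangle$, where $\sigma_h^i=(\sigma_{h-1},o_h,\omega_h^i)$.
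3. Select $i$ with probability proportional to $(c_h^i)_+=\max\{c_h^i,0\}$, or uniformly if no score is positive. Set $\sigma_h=\sigma_h^i$ and play its action.

The policy $Q_0$ selects uniformly, so it is $Q$ with some unused candidates. Given an episode of $Q_0$ and any $v$, compute the scores under $v$. Let $c_h$ be the score of the candidate that was selected, let $c_0=1$, and let $Z_h=\frac1N\sum_i(c_h^i)_+$. Define the loss
$$f(v)=-r\,c_H+\sum_{h=1}^H\big(Z_h-c_{h-1}\big)_+ .\tag{1}$$
It is convex and $3HB$-Lipschitz in $v$, and $f(0)=0$.

**Lemma 1.** *For every $v\in\mathbb V$, we have $V(Q_v)\ge-\mathbb E_{Q_0}[f(v)]$.*

*Proof.* Let $u_h$ be the likelihood ratio of $Q_v$ to $Q_0$ over the first $h$ steps, candidates included. Then $u_0=1$. We have $u_h=u_{h-1}(c_h)_+/Z_h$ if $Z_h>0$, and $u_h=u_{h-1}$ otherwise. If $Z_h>0$, then
$$(c_h-u_h)_+=\frac{(c_h)_+}{Z_h}\,(Z_h-u_{h-1})_+ ,$$
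and the fraction averages to $1$ over the uniform selection. If $Z_h=0$, then both $(c_h-u_h)_+$ and $(Z_h-u_{h-1})_+$ vanish. Hence, under $Q_0$,
$$\mathbb E(c_h-u_h)_+=\mathbb E(Z_h-u_{h-1})_+\le\mathbb E(Z_h-c_{h-1})_++\mathbb E(c_{h-1}-u_{h-1})_+ .$$
By induction, $\mathbb E(c_H-u_H)_+\le\sum_h\mathbb E(Z_h-c_{h-1})_+$. Since $r\in[0,1]$,
$$V(Q_v)=\mathbb E[r\,u_H]\ge\mathbb E[r\,c_H]-\mathbb E(c_H-u_H)_+\ge-\mathbb E[f(v)].\qquad\blacksquare$$

The algorithm collects $m$ episodes of $Q_0$. It runs projected stochastic subgradient descent on (1) over the ball $\|v\|^2\le2$, starting at $0$, and returns $Q_{\bar v}$ for the average iterate $\bar v$. Lemma 1 and the usual guarantee for convex Lipschitz losses [4, 23] give the following.

**Corollary 1.** *Fix $v^\star$ with $\|v^\star\|^2\le2$. With probability at least $1-\delta$,*
$$V(Q_{\bar v})\ge-\mathbb E_{Q_0}[f(v^\star)]-O\Big(HB\sqrt{\log(2/\delta)/m}\Big).$$

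It remains to choose $Q$ and $F$, with $B$ small, so that $-\mathbb E[f(\psi(w))]$ is nearly $V(\pi_w)$.

**Gaussian measurements.** A *procedure* is a randomized rule for choosing actions that does not know $w$ but may adaptively *measure* vectors $x$. The *true answer* to a measurement is $\langle w,x\rangle+\xi$, with fresh $\xi\sim\mathcal N(0,1)$. A procedure that receives true answers is a policy, which we call $P_w$. The next lemma is proved in Appendix C, by rejection sampling.

**Lemma 2.** *Let $\ell_0=\lceil2\ln(100HA/\epsilon)\rceil$ and $\kappa=L\sqrt{2\ell_0}$. There is a polynomial-time procedure with $|V(P_w)-V(\pi_w)|\le\epsilon/4$ for all $w\in\mathcal X$. Its measurements lie in the span of the observed features. Whatever answers it receives, they are of two kinds:*

- *at most $n_0=HA$ coarse measurements, which satisfy $\sum xx^\top\preceq\kappa^2I$;*
- *at most $n_1=21\ell_0H$ fine measurements, each of norm at most $\kappa$.*

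Gaussian measurements are useful because one of them can be split into several. We split them into groups in which a large operator norm forces a small rank.

Call a procedure *$(n,J,D)$-layered* if it labels each measurement with a level in $\{0,\dots,J\}$ and the following holds for all observations, coins and answers. It makes at most $n$ measurements, and the operators $M_j=\sum_{x\text{ of level }j}xx^\top$ satisfy
$$\|M_0\|\le D,\qquad\text{and for }j\ge1,\qquad \operatorname{rank}M_j\le D,\quad \|M_j\|\operatorname{rank}M_j\le D^2.\tag{2}$$
Here $\|M\|$ is the operator norm. By monotonicity, (2) also holds for every prefix of an episode.

**Lemma 3.** *Suppose a procedure makes at most $n_0$ coarse and $n_1$ fine measurements in the sense of Lemma 2, with $1\le\kappa\le\sqrt{n_1}$. Put $G=\kappa\sqrt{n_1}$. With polynomial overhead, and without changing any $V(P_w)$, it can be made $(n,J,D)$-layered with*
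$$J=\lceil\log_2G\rceil,\qquad D=5(J+1)G,\qquad n=n_0+(J+1)n_1 .$$
*The new measurements lie in the span of the old ones.*

*Proof.* Let $x_1,x_2,\dots$ be the fine measurements. For a threshold $\mu\ge\kappa^2$, compute residuals as in online PCA [3, 13]. Start with $C_0=0$. Let $U_t$ be the span of the eigenvectors of $C_t$ with eigenvalue greater than $\mu$. Let $\tilde x_t$ be the projection of $x_t$ onto $U_{t-1}^\perp$, and put $C_t=C_{t-1}+\tilde x_t\tilde x_t^\top$.

The operators $C_t$ and $C_{t-1}$ agree on $U_{t-1}$. On its orthogonal complement, $C_t$ has norm at most $\mu+\kappa^2\le2\mu$. By induction, $U_{t-1}\subseteq U_t$ and $\|C_t\|\le2\mu$. Since $\operatorname{tr}C_t\le G^2$, all the vectors $x_t-\tilde x_t$ lie in one subspace of dimension at most $G^2/\mu$.

Run this construction in parallel for $\mu_j=2^jG\ge\kappa^2$, $j=0,\dots,J$, obtaining residuals $\tilde x_t^j$. Since $\mu_J\ge G^2$, we have $\tilde x_t^J=x_t$. Set $x_t^0=\tilde x_t^0$ and $x_t^j=\tilde x_t^j-\tilde x_t^{j-1}$ for $j\ge1$, so that $x_t=\sum_jx_t^j$.

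In place of $x_t$, measure $\sqrt{J+1}\,x_t^j$ at level $j$, for each $j$. Add the answers and divide by $\sqrt{J+1}$. With true answers the result has law $\mathcal N(\langle w,x_t\rangle,1)$, as required. Assign the coarse measurements to level $0$.

Then $\|M_0\|\le\kappa^2+2(J+1)G\le D$. For $j\ge1$,
$$\|M_j\|\le(J+1)(4\mu_j+4\mu_{j-1})=6(J+1)\mu_j,\qquad\operatorname{rank}M_j\le\frac{G^2}{\mu_j}+\frac{G^2}{\mu_{j-1}}=\frac{3G^2}{\mu_j}.$$
These bounds imply (2). $\blacksquare$

**The exploration policy.** The policy $Q$ runs a layered procedure and generates the answers itself.

- At level $0$, it answers with a fresh $\mathcal N(0,1)$ variable.
- At level $j\ge1$, let $X$ have as rows the level-$j$ measurements so far, the current one included. It draws the last coordinate of $\mathcal N(0,I+XX^\top)$, conditioned on the other coordinates being the earlier level-$j$ answers.

Let $W_w(\sigma_h)$ be the likelihood ratio of $P_w$ to $Q$ on transcripts. The environment and the procedure's coins contribute the same factors to both laws. So $W_w$ is a product of ratios of Gaussian densities, and
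$$\mathbb E_Q[W_w(\sigma_h)\mid\sigma_{h-1},o_h]=W_w(\sigma_{h-1}),\qquad V(P_w)=\mathbb E_Q[r\,W_w(\sigma_H)].\tag{3}$$

**Lemma 4.** *Consider an $(n,J,D)$-layered procedure with $n,D\ge1$. Let $\gamma\in(0,\frac12]$ and $\ell=1+J+\ln(nD/\gamma)$. There are polynomials $F_\sigma$ of degree $O(D\ell^2)$ and a bound $B=\exp(O(D\ell^3))$ such that, for all $\sigma$, $h$ and $w\in\mathcal X$,*
$$\|F_\sigma\|\le B,\qquad\mathbb E_Q\big|F_{\sigma_h}(w)-W_w(\sigma_h)\big|\le\gamma,\qquad\mathbb E_Q\big[W_w(\sigma_h)^2\big]\le B^2 .$$
*Each $F_\sigma$ depends on $w$ only through its inner products with the measurements in $\sigma$. An arithmetic circuit for it can be built in time $\mathrm{poly}(n,D,\ell)$.*

The proof is in Appendix B. Roughly, a level of rank $k$ and norm $\lambda$ contributes a factor of size at most $e^{\tilde O(k)}$, whose logarithm ranges over an interval of length $\tilde O(k+\lambda)$. Chebyshev approximation of this factor needs degree $\tilde O(k+\sqrt{k\lambda})$, which is $\tilde O(D)$ by (2).

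*Proof of Theorem 2.* Apply Lemmas 2, 3 and 4 in turn, with $\gamma=\epsilon/(12H)$. The condition $\kappa\le\sqrt{n_1}$ holds because $L\le\sqrt H$. We get $\ell=O(\log(HA/\epsilon))$ and $D=O(L\sqrt H\log^2(HA/\epsilon))$. Therefore $\ln B=O(L\sqrt H\log^5(HA/\epsilon))$.

Choose $w$ with $V(\pi_w)\ge\sup_{w'}V(\pi_{w'})-\epsilon/8$, and put $v^\star=\psi(w)$. The scores under $v^\star$ are $c_h^i=F_{\sigma_h^i}(w)$. Since $W_w\ge0$,
$$(Z_h-c_{h-1})_+\le\frac1N\sum_i\big|c_h^i-W_w(\sigma_h^i)\big|+\Big|\frac1N\sum_iW_w(\sigma_h^i)-W_w(\sigma_{h-1})\Big|+\big|W_w(\sigma_{h-1})-c_{h-1}\big|.$$
Under $Q_0$, each $\sigma_h^i$ is distributed as a transcript of $Q$, and so is $\sigma_{h-1}$. The first and last terms therefore have mean at most $\gamma$. By (3) and the conditional independence of the candidates, the middle term has mean at most $B/\sqrt N$. Also $\mathbb E[r\,c_H]\ge V(P_w)-\gamma$. With $N=\lceil(8HB/\epsilon)^2\rceil$, it follows that
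$$-\mathbb E[f(v^\star)]\ge V(P_w)-(2H+1)\gamma-HB/\sqrt N\ge V(\pi_w)-5\epsilon/8 .$$
Corollary 1 with $m=O(H^2B^2\log(2/\delta)/\epsilon^2)$ loses a further $\epsilon/4$. The total loss is at most $\epsilon$.

For the running time, every iterate is a linear combination of at most $mHN$ polynomials $F_\sigma$. Training, and executing $Q_{\bar v}$, need only inner products $\langle F_\sigma,F_{\sigma'}\rangle$. To compute one, orthonormalize the at most $2HA$ features of the two transcripts and expand both polynomials in these coordinates. There are at most $(2HA+1)^{O(D\ell^2)}$ monomials $w^\alpha$. They are orthogonal in $\mathbb V$, with squared norms $2^{|\alpha|}\alpha!/|\alpha|!$. This gives the stated bound. $\blacksquare$

The proof also covers linear-Gaussian policies with actions in $\mathbb R^p$, where coordinate $i$ of the action is drawn from $\mathcal N(L\langle w,\phi_h(i)\rangle,1)$. Such a policy is already a procedure, with $n_0=0$, $n_1=pH$ and $\kappa=L$. Lemma 2 is not needed, and the cost is $\exp(\tilde O(L\sqrt{pH}))$.

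## 3 Hardness

We show that the exponent $L\sqrt H$ is necessary, and then that improper learning is necessary. Both proofs use the actions $\pm1$ and the same gadget. A *block* for coordinate $i$ consists of $t$ steps with features $\phi(\pm1)=\pm e_i$. Its *vote* is the majority of its actions, with ties going to $+1$.

**Lemma 5.** *Let $b\in\{\pm1\}^k$ and $w=b/\sqrt k$. Under $\pi_w$, the vote of a block for coordinate $i$ differs from $b_i$ with probability at most $\exp(-\frac t4\min\{L^2/k,1\})$.*

*Proof.* The actions in the block are independent, with $\mathbb E[b_ia]=\tanh(L/\sqrt k)\ge\frac34\min\{L/\sqrt k,1\}$. Apply Hoeffding's inequality. $\blacksquare$

**Theorem 3.** *For $1\le L\le\sqrt H$, any algorithm that $(0.4,0.5)$-learns $\Pi_L$ uses at least $\frac13e^{L\sqrt H/240}-2$ episodes. This holds even for MDPs with two actions and known deterministic transitions.*

*Proof.* Let $k=\lfloor L\sqrt H/30\rfloor$. If $k=0$ the claim is empty. Otherwise let $t=\lfloor H/k\rfloor$, so that $t\ge30$ and $tL^2/k\ge HL^2/(2k^2)\ge30$.

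The state is the list of past actions. An episode consists of one block for each of the $k$ coordinates, padded by steps with zero features. For a hidden $b\in\{\pm1\}^k$, the reward is $1$ if at most $k/4$ votes differ from $b$, and $0$ otherwise. Lemma 5 and Markov's inequality give $V(\pi_{b/\sqrt k})\ge1-4e^{-7.5}>0.9$.

Draw $b$ uniformly. Any fixed action sequence is rewarded with probability at most $p=e^{-k/8}$. Consider the run of an $m$-episode learner in which all rewards are $0$. This run is independent of $b$. It differs from the actual run with probability at most $mp$. Its output has expected value at most $p$, and so has value at least $\frac12$ with probability at most $2p$. Success thus requires $(m+2)p\ge\frac12$, which gives the claim. $\blacksquare$

The second result rests on the randomized Exponential Time Hypothesis.

**Assumption 1.** *There is $c_0>0$ such that no randomized algorithm decides 3-SAT on $k$ variables in time $O(2^{c_0k})$.*

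The sparsification lemma and PCPs of nearly linear size have the following known consequence.

**Theorem 4** ([6, 8])**.** *Under Assumption 1 there is $g\in(0,1)$ such that the following holds for every $c>0$. Among 3-CNF formulas with at most $k$ variables and $k$ clauses, no randomized algorithm running in time $2^{O(k^{1-c})}$ distinguishes the satisfiable ones from those in which every assignment violates at least a $g$ fraction of the clauses.*

**Theorem 5.** *Under Assumption 1, for every $c>0$, no proper algorithm $(g/4,1/4)$-learns $\Pi_1$ in time $2^{O(H^{1-c})}$. This holds even with two actions and features in $\mathbb R^H$.*

*Proof.* Given a formula, let $t=\lceil4k\ln(12/g)\rceil$ and $H=3t=O(k)$. The environment picks a random clause and runs one block for each of its distinct variables, padding if needed. The reward is $1$ if the votes satisfy the clause, and $0$ otherwise.

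If $b$ satisfies the formula, Lemma 5 gives $V(\pi_{b/\sqrt k})\ge1-g/4$. With probability at least $3/4$, the learner then returns a policy of value at least $1-g/2$.

Under any $\pi_w$, the votes are independent given the clause, and the law of the vote for variable $i$ depends only on $w_i$. So $V(\pi_w)$ is the expected fraction of clauses satisfied by a random assignment with independent coordinates. For formulas of the second kind this is at most $1-g$.

Simulating the returned policy for $O(1/g^2)$ episodes separates the two cases, contradicting Theorem 4. $\blacksquare$

## 4 Related work

For unrestricted policy classes, the $A^H$ cost of importance sampling [14] is unavoidable [16]. Jia et al. [9] characterize the sample complexity of deterministic classes when a simulator is available, and give a sufficient condition for learning without one. Searching a net of $\Pi_L$ takes time exponential in the dimension, which may be infinite in our setting.

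Du et al. [7] prove a $2^H$ lower bound for deterministic linear policies with a margin, in dimension at least $H$. They use a separate unit vector at each step. The concatenation of these vectors has norm $\sqrt H$, which is where our bounds also become exponential in $H$. Theorem 3 is a hidden-reward construction in the style of [7, 16]. Theorem 5 follows the approach that [5] used for proper learning of margin halfspaces.

### 4.1 Polynomial approximation

The closest use of the kernel method of [21] is by Rohatgi et al. [18]. They learn misspecified binary autoregressive linear models from demonstrations, with approximation factor $\lceil H/k\rceil$ in polynomial time for each constant $k$. Jiang et al. [10] obtain the factor $O(\sqrt H)$ for that problem with a proper learner. These results concern density estimation up to a multiplicative factor. Ours concerns reward maximization, with exploration and additive error.

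Several of our tools are known:

- A regret bound for the logarithmic loss gives one distribution that dominates a whole family [22]. The determinant bound for Gaussian prediction is as in [11].
- The residuals in Lemma 3 come from online PCA [3, 13].
- The random-walk approach to approximating $e^{-x}$ with square-root degree follows [20].
- The penalty in (1) relaxes the sequence-form constraints of [15], and $Q_v$ uses importance resampling [19].

Our additions are the layered representation of a policy, the resulting polynomials of degree $\tilde O(L\sqrt H)$ for entire adaptive episodes, and their use in a convex relaxation of policy search.

### 4.2 Assumptions on the environment

Agarwal et al. [1] obtain polynomial guarantees for natural policy gradient with softmax-linear policies. Their bounds involve an approximation error for value functions and a condition number that measures coverage. Neither is controlled in our setting, and Theorem 3 shows that polynomial guarantees require some such assumption. An exponent $\sqrt H$ also appears in work on deterministic MDPs with linear optimal value functions [12]. There the linear structure is an assumption on the environment, while here it describes only the competing policies.

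## 5 Discussion

At fixed small accuracy, with $\mathrm{poly}(H)$ actions and $1\le L\le\sqrt H$, competing with softmax policies takes $\exp(\tilde\Theta(L\sqrt H))$ episodes and time. For improper learners, the computational and statistical exponents therefore agree up to logarithmic factors. For proper learners with $L=1$, Assumption 1 puts a nearly quadratic gap between them.

We have not optimized the logarithmic factors, and we do not propose the algorithm for practical use. Its dependence on $1/\epsilon$ and $A$ is quasi-polynomial, and we do not know whether time $e^{O(L\sqrt H)}\mathrm{poly}(A/\epsilon)$ is possible. The returned policy depends on the history and is costly to evaluate. It is open whether, in an MDP, a Markov policy with the same guarantee can be found equally fast.

## A Proof of Theorem 1

In each episode, start with $w_1=0$ and draw $a_h$ from $\pi_{w_h}$. Obtain $w_{h+1}$ by a projected gradient step of size $1/(2L\sqrt H)$ on $w\mapsto-\ln\pi_w(a_h\mid o_h)$. These losses are convex and $2L$-Lipschitz, so the regret is at most $2L\sqrt H$ on every sequence [23]. Hence, for all $w\in\mathcal X$,
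$$\prod_h\frac{\pi_w(a_h\mid o_h)}{\pi_{w_h}(a_h\mid o_h)}\le C:=e^{2L\sqrt H}.$$
This ratio, multiplied by $r$, is an unbiased estimate of $V(\pi_w)$.

For episode $i$, the estimate is a function $g_i$ of $u_i(w)=(\langle w,\phi_h(a)\rangle)_{h,a}\in\mathbb R^{HA}$. The logarithm of the ratio is $L\sqrt{2H}$-Lipschitz in this vector. Clip the ratio at $C$, which changes nothing for $w\in\mathcal X$. Then $g_i$ is $\Lambda$-Lipschitz on $\mathbb R^{HA}$, with $\Lambda=CL\sqrt{2H}$.

For $\Lambda$-Lipschitz functions and independent uniform signs, the vector contraction inequality [17] gives
$$\mathbb E\sup_w\sum_i\varepsilon_ig_i(u_i(w))\le\sqrt2\,\Lambda\,\mathbb E\sup_w\sum_{i,k}\varepsilon_{ik}u_{ik}(w)\le\sqrt2\,\Lambda\sqrt{mHA}.$$
So the estimates lie in $[0,C]$ and have Rademacher complexity at most $2CLH\sqrt{A/m}$. Uniform convergence [2] proves the theorem. $\blacksquare$

## B Proof of Lemma 4

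Fix $h$ and write $W_w(\sigma_h)=\prod_{j=0}^JW_j(w)$, where $W_j$ collects the density ratios of the answers at level $j$. A *hybrid* is an experiment in which some levels receive true answers and the others are answered by the rule of $Q$. Its likelihood ratio to $Q$ is the product of $W_j(w)$ over the levels with true answers.

Put $\eta=\gamma/(2(J+1))\le\frac14$. We approximate each factor to accuracy $\eta$, and use hybrids to control the product.

**Lemma 6.** *Let $j\ge1$. For every transcript, $W_j\le e^{O(D\ell)}$ on $\mathcal X$. There is also a polynomial $F_j$ of degree $O(D\ell)$ with $|F_j|_*\le e^{O(D\ell^2)}$ and $|F_j-W_j|\le\eta$ on $\mathcal X$.*

*Proof.* Let $X$ and $y$ hold the measurements and answers at level $j$. Put $M=X^\top X$, $k=\operatorname{rank}M$ and $\lambda=\|M\|$. If $k=0$ then $W_j=1$, and we take $F_j=1$. Assume $k\ge1$, so that $\lambda\le D^2$.

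The conditional densities used by $Q$ multiply to the density of $\mathcal N(0,I+XX^\top)$ at $y$. This is an identity for each realized $X$, so adaptivity does not affect it. Thus
$$\ln W_j(w)=\tfrac12\ln\det(I+M)-\tfrac12\|y-Xw\|^2+\tfrac12y^\top(I+XX^\top)^{-1}y .$$
Let $b=X^\top y$ and $\hat w=(I+M)^{-1}b$, and write $\|z\|_{I+M}^2=z^\top(I+M)z$. Completing the square gives
$$\ln W_j(w)=\tfrac12\ln\det(I+M)+\tfrac12\|w\|^2-\tfrac12\|w-\hat w\|_{I+M}^2 .$$
Put $\rho=\frac12(1+k\ln(1+D^2))$ and $t=\rho+\ln(1/\eta)=O(k\ell)$. Define the quadratic polynomial
$$q(w)=\rho-\ln W_j(w)=q(0)-\langle b,w\rangle+\tfrac12w^\top Mw .$$
On $\mathcal X$ it satisfies
$$\tfrac12\|w-\hat w\|_{I+M}^2\le q(w)\le\rho+\tfrac12\|w-\hat w\|_{I+M}^2.\tag{4}$$
In particular, $W_j\le e^\rho=e^{O(D\ell)}$.

Let $R=\|\hat w\|_{I+M}$, and note that $\|w\|_{I+M}\le\sqrt{1+\lambda}$ on $\mathcal X$. If $R\ge\sqrt{1+\lambda}+\sqrt{2t}$, then (4) gives $q\ge t$. So $W_j\le\eta$ on $\mathcal X$, and we take $F_j=0$.

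Otherwise $R^2\le2(1+\lambda)+4t$. Put $\Lambda=5(t+1+\lambda)$. By (4), $0\le q\le t+R^2+1+\lambda\le\Lambda$ on $\mathcal X$. Also $\|b\|\le R\sqrt{1+\lambda}\le\Lambda$ and $\|M\|_F\le\Lambda\sqrt D$. So the polynomial $g=1-q/\Lambda$ maps $\mathcal X$ into $[0,1]$, and $|g|_*\le4+\sqrt D$.

Let $Y$ be the position of a simple random walk after a Poisson$(\Lambda)$ number of steps, and let $p_i=\Pr[|Y|=i]$. Then $\mathbb E\cos(Y\theta)=e^{-\Lambda(1-\cos\theta)}$. In terms of the Chebyshev polynomials $T_i$, this says
$$e^{-\Lambda(1-z)}=\sum_{i\ge0}p_iT_i(z)\qquad\text{for }z\in[-1,1].$$
Take $d=\lceil3\sqrt{\Lambda t}\rceil$ and $\alpha=\sqrt{t/\Lambda}\le1$. Since $\cosh\alpha-1\le\alpha^2$,
$$\Pr[|Y|>d]\le2e^{\Lambda(\cosh\alpha-1)-\alpha d}\le2e^{-2t}\le\tfrac12e^{-t}.$$
Define $F_j=e^\rho\sum_{i\le d}p_iT_i(g)$. We have $W_j=e^\rho e^{-\Lambda(1-g)}$, and $|T_i|\le1$ on $[-1,1]$. So the error on $\mathcal X$ is at most $\frac12e^{\rho-t}=\eta/2$. The remaining $\eta/2$ lets us compute the $p_i$ from the first $O(\Lambda)$ terms of the Poisson series.

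By (2), $\Lambda t=O(k^2\ell^2+k\lambda\ell)=O(D^2\ell^2)$. So $F_j$ has degree at most $2d=O(D\ell)$. The recurrence $T_{i+1}(g)=2gT_i(g)-T_{i-1}(g)$ gives $|T_i(g)|_*\le(2|g|_*+1)^i$. Hence $|F_j|_*\le e^\rho(11D)^d=e^{O(D\ell^2)}$. $\blacksquare$

Level $0$ may have large rank, so we approximate its factor only on average.

**Lemma 7.** *For every transcript there is a polynomial $F_0$ of degree $O(D\ell)$, with $|F_0|_*\le e^{O(D\ell^2)}$, such that the following holds. For each $w\in\mathcal X$, and each hybrid in which level $0$ is answered by the rule of $Q$,*
$$\mathbb E|F_0(w)-W_0(w)|\le\eta,\qquad\mathbb E[W_0(w)^2]\le e^D .$$

*Proof.* Let $b=\sum y_tx_t$ and $M=\sum x_tx_t^\top$, with both sums over level $0$. Then $W_0=e^S$, where $S(w)=\langle b,w\rangle-\frac12w^\top Mw$. Put $\beta=4nD/\eta$ and $d=\lceil9D+\log_2(4/\eta)\rceil$. Define
$$F_0=\sum_{i<d}S^i/i!\quad\text{if }\|b\|\le\beta,\qquad F_0=0\quad\text{otherwise}.$$
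In the first case $|S|_*\le\sqrt2\beta+\sqrt nD\le2\beta$, so $|F_0|_*\le e(2\beta)^d$. This proves the degree and norm bounds.

In the hybrid, each $y_t$ is a fresh standard Gaussian. So $\exp(\alpha\langle b,w\rangle-\frac{\alpha^2}2w^\top Mw)$ has mean $1$ for every real $\alpha$. Recall that $0\le w^\top Mw\le D$. Taking $\alpha=2$ gives $\mathbb E[W_0^2]\le e^D$, and taking $\alpha=\pm3$ gives $\mathbb E[e^{3|S|}]\le2e^{6D}$.

On the event $\|b\|\le\beta$, the error is at most $e^{|S|}|S|^d/d!\le2^{-d}e^{3|S|}$. This has mean at most $\eta/2$.

The other event contributes $\mathbb E[W_0\mathbf 1(\|b\|>\beta)]$. This equals the probability that $\|b\|>\beta$ once level $0$ is switched to true answers. In that experiment $b=Mw+\sum\xi_tx_t$, so $\mathbb E\|b\|\le D+\sqrt{\mathbb E\operatorname{tr}M}\le2nD$. By Markov's inequality the probability is at most $\eta/2$. $\blacksquare$

Now set $F_{\sigma_h}=\prod_{j=0}^JF_j$. Since $J+1\le\ell$, its degree is $O(D\ell^2)$, and $\|F_{\sigma_h}\|\le\prod_j|F_j|_*\le e^{O(D\ell^3)}$. The two lemmas also give $\mathbb E_Q[W_w^2]\le e^{D+O(JD\ell)}$. The formulas above provide the circuit.

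For the error, expand $\prod_j(W_j+(F_j-W_j))$ to get
$$\mathbb E_Q\Big|\prod_jF_j-\prod_jW_j\Big|\le\sum_{\emptyset\ne I\subseteq\{0,\dots,J\}}\mathbb E_Q\Big[\prod_{j\in I}|F_j-W_j|\prod_{j\notin I}W_j\Big].$$
The term for $I$ is the mean of $\prod_{j\in I}|F_j-W_j|$ in the hybrid with true answers outside $I$. Each factor with $j\ge1$ is at most $\eta$ pointwise, by Lemma 6. If $0\in I$, the factor with $j=0$ has mean at most $\eta$, by Lemma 7. So the term is at most $\eta^{|I|}$, and the sum is at most $(1+\eta)^{J+1}-1\le2(J+1)\eta=\gamma$. $\blacksquare$

## C Proof of Lemma 2

Let $s=1/\sqrt{2\ell_0}$, so that $s\kappa=L$. The procedure keeps an orthonormal basis of the span of the features seen in the episode, and a vector $z$ that starts at $0$. At step $h$ it does the following.

1. Extend the basis by Gram–Schmidt. For each new basis vector $e$, make the coarse measurement $\kappa e$, receive $y$, and add $sye$ to $z$.
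2. Repeat at most $21\ell_0$ times. Propose $a$ with probability proportional to $\exp\langle z,\phi_h(a)\rangle$. Make the fine measurement $\kappa\phi_h(a)$ and receive $y$. Accept with probability $\min\{1,\exp(sy-\langle z,\phi_h(a)\rangle-2)\}$.
3. Play the first accepted action, or action $1$ if none is accepted.

The claims about the measurements are immediate. To compare values, assume true answers and put $\Delta_h(a)=\langle Lw-z,\phi_h(a)\rangle$. Call step $h$ *good* if $|\Delta_h(a)|\le1$ for all $a$.

Consider a good step. A proposal $a$ is accepted with probability $\mathbb E\min\{1,e^Y\}$, where $Y=\Delta_h(a)-2+s\xi\le s\xi-1$ and $\xi\sim\mathcal N(0,1)$. Compare this with
$$\alpha(a)=\mathbb E[e^Y]=\exp(\Delta_h(a)-2+s^2/2)\in[e^{-3},1].$$
The two differ by
$$\mathbb E(e^Y-1)_+\le\mathbb E\,e^{(s\xi-1)/s^2}=e^{-\ell_0}.$$
With acceptance probabilities $\alpha(a)$, an accepted action has law exactly $\pi_w(\cdot\mid o_h)$, and all trials fail with probability at most $(1-e^{-3})^{21\ell_0}\le e^{-\ell_0}$. So in a good step, the conditional law of the action is within total variation distance $22\ell_0e^{-\ell_0}$ of $\pi_w(\cdot\mid o_h)$.

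Now consider an ideal process, which maintains $z$ in the same way but draws its actions directly from $\pi_w$. Its observations and actions are independent of the sequence of coarse noise variables. Conditioned on the observations and actions, each $\Delta_h(a)$ is a centered Gaussian with variance at most $s^2$. So the ideal process has a step that is not good with probability at most $2HAe^{-\ell_0}$.

Couple the two processes step by step, using the same observations and coarse noise until their actions differ. They differ with probability at most
$$(2HA+22H\ell_0)e^{-\ell_0}\le24HAe^{-\ell_0/2}\le\epsilon/4 .$$
Since $r\in[0,1]$, it follows that $|V(P_w)-V(\pi_w)|\le\epsilon/4$. $\blacksquare$
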